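\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{exmp}[thm]{Example}
\newtheorem{rem}[thm]{Remark}
\numberwithin{equation}{section}

\newcommand{\cA}{\mathcal{A}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bB}{\mathbf{B}}
\newcommand{\bC}{\mathbf{C}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\hS}{\widehat{\Sigma}}

\title{Lotteries, the Pareto Principle, and\\ Face-Monotonic Aggregation of Weak Preferences}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

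\begin{abstract}
This paper asks what becomes of face-monotonic aggregation when society may be totally indifferent or may draw its preference by lot. Either relaxation removes the known topological obstruction. We work on the full weak preference domain, with finitely many alternatives and finitely many (at least two) agents, and extend face-monotonicity to lotteries by stochastic dominance. For at least four alternatives, we prove that every weakly Paretian, face-monotonic random social welfare function agrees with one fixed random dictatorship at every profile whose unanimous strict comparisons connect the alternatives. In the same range, a deterministic face-monotonic function is weakly Paretian if and only if it adopts every upper set of one fixed agent that separates a unanimous comparison. No independence axiom is used. For three alternatives, we construct a deterministic, anonymous, weakly Paretian, face-monotonic function. If society may never be totally indifferent, then for at least three alternatives the unanimous, face-monotonic random functions are exactly the random dictatorships. As an application, a fixed-extrema domain admits a deterministic, anonymous, weakly Paretian, face-monotonic function if and only if it has at most four alternatives.
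\end{abstract}

\section{Introduction}

The theorem of \citet{arrow} derives dictatorship from the Pareto principle and independence of irrelevant alternatives (IIA). \citet{chichilnisky1980} replaced independence by continuity and found a topological obstruction to anonymous, unanimous aggregation. \citet{fang} proposed a finite counterpart of continuity, called \emph{face-monotonicity}: if agents turn some strict comparisons into ties, society can respond only by doing likewise. Fang proved that a domain admitting a unanimous, anonymous, face-monotonic social welfare function has contractible components; see \citet{laroseZadori} for the corresponding theorem on finite posets. The full domain, with total indifference removed, is a sphere. It therefore admits no such function when there are at least three alternatives.

There are two evident ways around the sphere. Society can be allowed to be totally indifferent, which turns the sphere into a cone, or it can use lotteries, which form a convex set. In the continuous model the first way succeeds, since adding utilities is continuous, anonymous, and Paretian (see \citealp{jones}, on the role of the null preference). In the finite model it gives the meet rule, which Fang uses on fixed-extrema domains. However, the meet of $a\succ b\succ c$ and $c\succ a\succ b$ is total indifference, although both agents prefer $a$ to $b$. This suggests our question: \emph{once total indifference and lotteries are allowed, which face-monotonic rules respect unanimous strict comparisons?}

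We call a nonempty proper set of alternatives a \emph{cut}. A preference \emph{holds} a cut if it ranks everything inside it strictly above everything outside it. At a given profile, the \emph{Pareto graph} joins $a$ and $b$ whenever all agents strictly prefer $a$ to $b$, and a \emph{Pareto cut} is a cut that contains $a$ but not $b$ for some such pair.

\medskip
\noindent\textbf{Theorem \ref{main}.}
Suppose there are at least four alternatives, and let $\varphi$ be a Paretian, face-monotonic random social welfare function on the full domain, with total indifference allowed as an outcome. There is a unique probability vector $\lambda$ on the agents with the following properties.
\begin{enumerate}
\item[(i)] At every profile, society holds any given Pareto cut, or any two given Pareto cuts, with probability at least the total weight of the agents who do.
\item[(ii)] At every profile with a connected Pareto graph, the social lottery is the one that selects the preference of agent $i$ with probability $\lambda_i$.
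\end{enumerate}

For deterministic rules, part (i) becomes a characterization (Theorem~\ref{deterministic}), and it excludes anonymity. The agent it singles out need not be a dictator in Arrow's sense, since nothing is forced at a strict profile with no unanimous comparison. The bound of four alternatives is sharp. We also treat lotteries alone: with at least three alternatives and no total indifference, unanimity and face-monotonicity force a random dictatorship at \emph{every} profile (Theorem~\ref{sphere}). The random case cannot simply be reduced to the deterministic one. Stochastic monotonicity is in general weaker than being a mixture of monotone maps \citep{fillMachida}, and Example~\ref{not a mixture} shows that the gap occurs among Paretian rules.

Several earlier theorems obtain a dictator without assuming IIA. Under the Pareto principle and a positive association condition, \citet{chichilnisky1982} obtains one up to homotopy. \citet{mutoSato} use bounded response, meaning at most one adjacent swap in the social ranking for each adjacent swap by an agent, and also need four alternatives. \citet{anno} uses a comparability condition for two agents. These results concern deterministic rules and other axioms. For random social orderings, \citet{barberaSonnenschein} showed that stochastic IIA and the Pareto principle give a subadditive power function on coalitions, and \citet{mclennan} proved it additive for at least six alternatives. We borrow their plan of defining such a function and proving additivity, but carry it out without IIA, and we determine the whole lottery at the profiles covered by (ii). Finally, the deterministic case of Theorem~\ref{sphere} says that a certain poset is idempotent trivial. Topological methods for such statements are known (see \citealp{kunos}), and we do not claim that case as new.

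Section~\ref{section cuts} describes preferences by their cuts and states the axioms. Section~\ref{section power} constructs the weights. Section~\ref{section sphere} treats rules that are never totally indifferent, and Section~\ref{section pareto} treats Paretian rules. Section~\ref{section extrema} gives the three-alternative rule and the application to fixed-extrema domains. The appendix completes the proof of Theorem~\ref{main}.

\section{Cuts and Random Social Welfare Functions}\label{section cuts}

Let $\cA$ be a set of $n\geq 3$ alternatives and $\cN=\{1,\dots,m\}$ a set of $m\geq2$ agents. We write $\bar e=\cA\setminus\{e\}$ for $e\in\cA$, and $K^c=\cN\setminus K$ for $K\subseteq\cN$. Two cuts are \emph{nested} if one contains the other, and otherwise they \emph{conflict}. A cut $S$ \emph{separates} $(a,b)$ if $a\in S$ and $b\notin S$.

We identify the weak preference with indifference classes $(B_1|\cdots|B_k)$, best first, with the chain of cuts that it holds:
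\[
A=\{B_1,\ B_1\cup B_2,\ \dots,\ B_1\cup\cdots\cup B_{k-1}\}.
\]
Thus $A$ strictly prefers $a$ to $b$ exactly when one of its cuts separates $(a,b)$. The cuts are the vertices of the preference complex of \citet{fang}, and the face order is inclusion of chains. Total indifference is the empty chain. Let $\Sigma$ be the set of nonempty chains, and let $\hS=\Sigma\cup\{\varnothing\}$. A preference has at most one cut of each size $1,\dots,n-1$, and it is \emph{strict} if it has one of each size. It is \emph{dichotomous} if it consists of a single cut.

\begin{lem}\label{avoid}
If $A\in\hS$ and $U$ is a cut outside $A$, then some strict preference contains $A$ and omits $U$. In particular, some cut of size $|U|$ conflicts with $U$ and is nested with all cuts of $A$.
\end{lem}

\begin{proof}
Take a strict $C\supseteq A$. If $U\in C$, exchange the alternatives in positions $|U|$ and $|U|+1$. This changes the cut $U$ and no other.
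\end{proof}

A profile is a tuple $\bA=(A_1,\dots,A_m)\in\Sigma^m$. We write $\bA'\leq\bA$, and say that $\bA$ \emph{refines} $\bA'$, if $A_i'\subseteq A_i$ for all $i$. A pair $(a,b)$ is \emph{unanimous} at $\bA$ if every $A_i$ strictly prefers $a$ to $b$.

\begin{defn}
A \emph{random social welfare function} $\varphi$ assigns to each $\bA\in\Sigma^m$ a probability distribution on $\hS$. We write $X_\bA$ for a random preference with this distribution. We say that $\varphi$ is
\begin{itemize}
\item \emph{face-monotonic} if, whenever $\bA'\leq\bA$, there is a coupling with $X_{\bA'}\subseteq X_\bA$;
\item \emph{Paretian} if $X_\bA$ strictly prefers $a$ to $b$ for every unanimous pair $(a,b)$;
\item \emph{unanimous} if $X_{(A,\dots,A)}=A$ for every $A\in\Sigma$;
\item \emph{never totally indifferent} if $X_\bA\neq\varnothing$ for every $\bA$;
\item \emph{anonymous} if $\varphi(\bA)$ is unchanged by permuting the agents.
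\end{itemize}
Here and below, assertions about random preferences are meant with probability one.
\end{defn}

The first condition is stochastic dominance for the face order. For a deterministic function $F\colon\Sigma^m\to\hS$, it is Fang's requirement that $F$ preserve order. The second condition is the weak Pareto principle.

Given a probability vector $\lambda$ on $\cN$, let $I$ be a random agent with distribution $\lambda$. The \emph{random dictatorship} $\rho_\lambda$ assigns to $\bA$ the distribution of $A_I$. For cuts $S$ and $T$, put
\[
p_\bA(S,T)=\Pr(S,T\in X_\bA),\qquad \lambda_\bA(S,T)=\Pr(S,T\in A_I),
\]
and abbreviate these to $p_\bA(S)$ and $\lambda_\bA(S)$ when $T=S$. If $\varphi$ is face-monotonic, refining the profile cannot decrease $p_\bA$.

\begin{lem}\label{regular}
Let $\varphi$ be face-monotonic. Suppose that it is Paretian, or that it is unanimous and never totally indifferent. Then
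\begin{equation}\label{eq regular}
\varnothing\neq X_\bA\subseteq A_1\cup\cdots\cup A_m
\qquad\text{whenever } A_1\cup\cdots\cup A_m\text{ is a chain.}
\end{equation}
\end{lem}

\begin{proof}
Call the union $B$. In both cases $X_{(C,\dots,C)}=C$ for every strict $C$. Hence $X_\bA\subseteq C$ for all strict $C\supseteq B$, and $X_\bA\subseteq B$ by Lemma~\ref{avoid}. If $a$ lies in the smallest cut of $B$ and $b$ lies outside the largest, then $(a,b)$ is unanimous. So $X_\bA\neq\varnothing$ in the Paretian case as well.
\end{proof}

In particular, a Paretian, face-monotonic function is unanimous. The next two lemmas let us pass from bounds on individual cuts to the whole lottery. In both, $\varphi$ is face-monotonic and $\lambda$ is a probability vector.

\begin{lem}\label{reverse}
Fix a profile $\bA$. If $p_\bC(S)\geq\lambda_\bC(S)$ for all strict profiles $\bC\geq\bA$ and all cuts $S$, then $p_\bA(S)\leq\lambda_\bA(S)$ for all cuts $S$. The same holds with pairs of cuts in place of cuts.
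\end{lem}

\begin{proof}
Sum the assumed inequalities over the cuts of a given size. The left side is at most $1$ and the right side equals $1$, so all of them are equalities. Given $S$, use Lemma~\ref{avoid} to choose $\bC$ with $S\in C_i$ only when $S\in A_i$. Then
\[
p_\bA(S)\leq p_\bC(S)=\lambda_\bC(S)=\lambda_\bA(S).
\]
For pairs, sum over all $(S,T)$ with two given sizes, and choose $C_i$ to contain both $S$ and $T$ only when $A_i$ does.
\end{proof}

\begin{lem}\label{whole lottery}
Let $D\subseteq\Sigma$ contain all nonempty subsets of its members. Suppose that $X_\bA\neq\varnothing$ and $p_\bA(S)\leq\lambda_\bA(S)$ for all $\bA\in D^m$ and all cuts $S$. Then $\varphi=\rho_\lambda$ on $D^m$.
\end{lem}

\begin{proof}
If every $A_i$ is dichotomous, then
$1\leq\mathbb{E}|X_\bA|=\sum_S p_\bA(S)\leq\sum_S\lambda_\bA(S)=1$.
Hence $X_\bA$ is a single cut, and $\varphi(\bA)=\rho_\lambda(\bA)$. Given any $\bA\in D^m$ and a cut $S$, let the agents holding $S$ keep only $S$, and let every other agent keep one cut. This shows that $p_\bA(S)\geq\lambda_\bA(S)$. Thus $p_\bA(S)=\lambda_\bA(S)$ throughout $D^m$.

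We now use induction on $\sum_i|A_i|$. Let $\Gamma$ be the union of those $A_i$ that have at least two cuts. We may assume that $\Gamma$ is nonempty, so $|\Gamma|\geq2$. Given $S\in\Gamma$, delete $S$ from one such $A_i$ to obtain $\bA'\in D^m$, and couple $X_{\bA'}\subseteq X_\bA$. Every cut other than $S$ has the same probability in both outcomes, so they differ at most in $S$. By induction,
\begin{equation}\label{eq forget}
X_\bA\setminus\{S\}\ \text{ and }\ A_I\setminus\{S\}\ \text{ have the same distribution, for each }S\in\Gamma.
\end{equation}

For any set $B$ of cuts, let $\nu(B)=\Pr(X_\bA=B)-\Pr(A_I=B)$. By \eqref{eq forget}, we have $\nu(B)=-\nu(B\cup\{S\})$ for $S\in\Gamma\setminus B$. If $B\subseteq\Gamma$, it follows that $\nu(B)=\pm\nu(\varnothing)=0$. Otherwise, take $T\in B\setminus\Gamma$ and distinct $S,S'\in\Gamma$. No agent holds both $T$ and $S'$, so by \eqref{eq forget} neither does $X_\bA$. Hence $\nu(B)=\pm\nu(B\cup\Gamma)=0$.
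\end{proof}

\section{The Power of Coalitions}\label{section power}

In this section, $\varphi$ is any face-monotonic function satisfying \eqref{eq regular}. Let $S$ and $T$ be distinct nested cuts, and let $K\subseteq\cN$. We define $g_K(S,T)$ to be the probability that society holds $S$ when the members of $K$ report $\{S\}$ and all other agents report $\{T\}$. By \eqref{eq regular}, we have $g_\varnothing=0$, $g_{\cN}=1$, and
\begin{equation}\label{eq lower}
g_K(S,T)+g_{K^c}(T,S)\geq1.
\end{equation}

We write $(S,T)\to(T,U)$ if $S$ and $U$ conflict and both are nested with $T$. In that case, let $K$ report $\{S,T\}$ and let $K^c$ report $\{T,U\}$. This profile refines those defining $g_K(S,T)$ and $g_{K^c}(U,T)$, and society cannot hold both $S$ and $U$. Together with \eqref{eq lower}, this gives
\begin{equation}\label{eq step}
g_K(S,T)\ \leq\ 1-g_{K^c}(U,T)\ \leq\ g_K(T,U).
\end{equation}

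\begin{lem}\label{digraph}
The arrows make the ordered pairs of distinct nested cuts into a directed graph. It is strongly connected if $n\geq4$, and it is a disjoint union of two directed hexagons if $n=3$.
\end{lem}

\begin{proof}
For $n=3$, the six cuts form a hexagon under nesting, and the arrows run around it in its two directions.

Let $n\geq4$, and write $[c,e]=(\{c\},\bar e)$ for $c\neq e$. If $S\subset T$, then
\begin{equation}\label{eq walk}
(S,T)\to(T,\{c\})\to[c,e]\qquad\text{for } c\in T\setminus S,\ e\in S.
\end{equation}
If $S\supset T$, then $(S,T)\to(T,\bar e)$ for $e\in S\setminus T$, and $T\subset\bar e$. So every pair leads to some $[c,e]$. One more step leads to $(\bar e,\{c'\})$, the reverse of $[c',e]$. Reversing all pairs reverses all arrows, so every pair can also be reached from a pair of the form $[c',e]$.

It remains to connect the pairs $[c,e]$ to each other. For distinct $c,c',e$, repeated use of \eqref{eq walk} leads from $[c,e]$ to $[c',c]$, then to $[e,c']$, and back to $[c,e]$. Hence $[c,e]$ and $[c',c]$ lie in the same strong component. Since we can choose $c'\notin\{c,e,e'\}$, so do $[c,e]$ and $[c,e']$. The component of $[c,e]$ thus depends only on $c$, and comparison with $[c',c]$ shows that it does not depend on $c$ either.
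\end{proof}

By \eqref{eq step}, the function $g_K$ is constant on each strong component. Whenever every $g_K$ is constant, we denote its value by $g(K)$, and \eqref{eq step} gives
\begin{equation}\label{eq complement}
g(K)+g(K^c)=1.
\end{equation}
If, in addition,
\begin{equation}\label{eq three}
g(K_1)+g(K_2)+g(K_3)=1
\end{equation}
for every partition of $\cN$ into three possibly empty sets, then $g(K_1\cup K_2)=g(K_1)+g(K_2)$. In that case $\lambda_i=g(\{i\})$ is a probability vector, and $g(K)=\sum_{i\in K}\lambda_i$.

\begin{prop}\label{weights}
If $n\geq4$, there is a probability vector $\lambda$ such that $g_K(S,T)=\sum_{i\in K}\lambda_i$ for all $K$ and all distinct nested cuts $S,T$.
\end{prop}

\begin{proof}
By Lemma~\ref{digraph}, it suffices to prove \eqref{eq three}. First, take distinct alternatives $c_1,c_2,c_3,e$, and let $K_j$ report $\{\{c_j\},\bar e\}$. Society holds $\{c_j\}$ with probability at least $g(K_j)$. These three cuts conflict pairwise, so $\sum_j g(K_j)\leq1$.

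Next, take cuts $S_1\subset S_2\subset S_3$, and let $\bx$ be the profile in which $K_j$ reports $\{S_j\}$. Fix $j$ and some $l\neq j$. By Lemma~\ref{avoid}, there is a cut $S_j'$ of size $|S_j|$ that conflicts with $S_j$ and is nested with the other two cuts. Refine $\bx$ by letting $K_j$ add $S_l$ and letting all other agents add $S_j'$. The new profile also refines the one defining $g_{K_j^c}(S_j',S_l)$. Therefore
\[
p_\bx(S_j)\leq1-g(K_j^c)=g(K_j).
\]
Since $\sum_jp_\bx(S_j)\geq1$ by \eqref{eq regular}, we obtain $\sum_jg(K_j)\geq1$.
\end{proof}

\section{Aggregation without Total Indifference}\label{section sphere}

We first keep the convention of \citet{fang} that society is never totally indifferent, and we determine what lotteries add.

\begin{thm}\label{sphere}
Let $n\geq3$. A random social welfare function is unanimous, face-monotonic, and never totally indifferent if and only if it is a random dictatorship.
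\end{thm}

\begin{proof}
Random dictatorships clearly have these properties. Conversely, suppose that $\varphi$ has them. By Lemma~\ref{regular}, Section~\ref{section power} applies. We regard a dichotomous profile as a tuple of cuts, and call two such profiles $\bx,\by$ \emph{neighbors} if $x_i$ and $y_i$ are nested for every $i$. For neighbors and any cut $U$,
\begin{equation}\label{eq neighbor}
\Pr(\text{every cut of }X_\by\text{ is nested with }U)\ \geq\ p_\bx(U).
\end{equation}
Indeed, consider the profile $(\{x_i,y_i\})_i$, which refines both. There, holding $U$ and holding a cut that conflicts with $U$ are disjoint events. They are at least as likely as at $\bx$ and at $\by$, respectively.

First, we bound $p_\bx(U)$ for an arbitrary dichotomous profile $\bx$. Let $K=\{i:x_i=U\}$ and $W=\cA\setminus U$, and let $T\neq W$ be any cut nested with $W$. Put $z_i=T$ for $i\in K$ and $z_i=W$ otherwise. The cuts $x_i$ and $z_i$ are never complementary, so their intersection or their union is a cut $y_i$. Then $\by$ is a neighbor of both $\bx$ and $\bz$. No cut is nested with both $U$ and $W$, and $X_\by\neq\varnothing$, so \eqref{eq neighbor} gives $p_\bx(U)+p_\bz(W)\leq1$. By \eqref{eq lower},
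\begin{equation}\label{eq antipode}
p_\bx(U)\leq1-g_{K^c}(W,T)\leq g_K(T,W).
\end{equation}

Second, we construct $\lambda$. For $n\geq4$ we use Proposition~\ref{weights}, so let $n=3$. The two choices of $T$ put $(T,W)$ in either of the two directed hexagons. Applying \eqref{eq antipode} to the profiles that define $g_K$, we see that each value of $g_K$ is at most both values. Thus $g_K$ is a constant $g(K)$. Since $g(\varnothing)=0$, at a dichotomous profile society holds only cuts that some agent reports.

To prove \eqref{eq three}, write $\cA=\{c_1,c_2,c_3\}$, and let $\by$ be the profile in which $K_j$ reports the cut $\{c_j\}$. Its outcome is exactly one of these three cuts, and $p_\by(\{c_j\})\leq g(K_j)$. Fix $j$, and let $\bx$ be the neighbor of $\by$ in which $K_j$ reports $\{c_j\}$ and all other agents report $\bar c_j$. By \eqref{eq antipode} and \eqref{eq complement},
\[
p_\bx(\{c_j\})=1-p_\bx(\bar c_j)\geq1-g(K_j^c)=g(K_j).
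\]
Then \eqref{eq neighbor} gives $p_\by(\{c_j\})\geq g(K_j)$. So equality holds, and summing over $j$ proves \eqref{eq three}.

Finally, for every $n\geq3$, inequality \eqref{eq antipode} now says that $p_\bx(U)\leq\lambda_\bx(U)$. By Lemma~\ref{whole lottery}, $\varphi=\rho_\lambda$ on dichotomous profiles. Given any $\bA$ and any cut $S$, the profile $\bA$ refines a dichotomous profile in which the holders of $S$ report $S$. Hence $p_\bA(S)\geq\lambda_\bA(S)$ everywhere. Lemma~\ref{reverse} gives the opposite inequality, and Lemma~\ref{whole lottery} with $D=\Sigma$ gives $\varphi=\rho_\lambda$.
\end{proof}

In particular, exactly one anonymous function satisfies these axioms: choose an agent uniformly at random and adopt that agent's preference.

\section{Paretian Aggregation}\label{section pareto}

We now allow total indifference and impose the Pareto principle. The argument for \eqref{eq antipode} no longer applies, because society may be totally indifferent at the intermediate profile. Instead, we work with one unanimous pair at a time. For $A\in\Sigma$, let $A^{ab}$ be the set of cuts of $A$ that separate $(a,b)$.

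\begin{prop}\label{one pair}
Let $n\geq4$, let $\varphi$ be Paretian and face-monotonic, and let $\lambda$ be given by Proposition~\ref{weights}. If $(a,b)$ is unanimous at $\bA$, then there is a coupling with $A_I^{ab}\subseteq X_\bA$.
\end{prop}

\begin{proof}
Let $D$ be the set of nonempty chains all of whose cuts separate $(a,b)$. Since $\bA$ refines $(A_i^{ab})_i\in D^m$, it suffices to show that $\varphi=\rho_\lambda$ on $D^m$. We check the hypotheses of Lemma~\ref{whole lottery}. Let $\bB\in D^m$. By the Pareto principle, $X_\bB\neq\varnothing$.

Given a cut $U$, choose $M\in\{\{a\},\bar b\}$ with $M\neq U$. Each $B_i^+=B_i\cup\{M\}$ is a chain. Let $\bC\geq\bB^+$ be strict, and let $S$ be a cut held by some $C_i$. Then $S$ is nested with $M$, and $\bC$ refines the profile in which the holders of $S$ report $\{S\}$ and all other agents report $\{M\}$. Thus $p_\bC(S)\geq\lambda_\bC(S)$, by Proposition~\ref{weights} if $S\neq M$ and by \eqref{eq regular} if $S=M$. The inequality is trivial for cuts that nobody holds. By Lemma~\ref{reverse},
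\[
p_\bB(U)\leq p_{\bB^+}(U)\leq\lambda_{\bB^+}(U)=\lambda_\bB(U).\qedhere
\]
\end{proof}

\begin{thm}\label{main}
Let $n\geq4$, and let $\varphi$ be a Paretian, face-monotonic random social welfare function. There is a unique probability vector $\lambda$ on $\cN$ such that, for every $\bA\in\Sigma^m$:
\begin{enumerate}
\item[(i)] $p_\bA(S,T)\geq\lambda_\bA(S,T)$ for all Pareto cuts $S,T$ of $\bA$, possibly equal;
\item[(ii)] if the Pareto graph of $\bA$ is connected, then $\varphi(\bA)=\rho_\lambda(\bA)$.
\end{enumerate}
\end{thm}

The case $S=T$ of part (i) is immediate from Proposition~\ref{one pair}. For the rest, one must show that different unanimous pairs are governed by the same draw of the agent. We do this in Appendix~\ref{appendix}.

Part (ii) applies, for example, whenever all agents hold a common cut. For fixed $m$, it also applies to a proportion of strict profiles that tends to one as $n\to\infty$, since the intersection of $m$ independent random linear orders has a connected comparability graph with probability tending to one \citep{winkler}.

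For each agent $d$, define
\[
F_d(\bA)=\{S\in A_d: S\text{ is a Pareto cut of }\bA\}.
\]
Unanimous pairs survive refinement, so $F_d$ is face-monotonic. Every unanimous pair is separated by a cut of $A_d$, so $F_d$ is Paretian.

\begin{thm}\label{deterministic}
Let $n\geq4$. A face-monotonic function $F\colon\Sigma^m\to\hS$ is Paretian if and only if there is an agent $d$ such that $F_d(\bA)\subseteq F(\bA)$ for all $\bA$. This agent is unique. In particular, no Paretian, face-monotonic $F$ is anonymous.
\end{thm}

\begin{proof}
The condition is sufficient because $F_d$ is Paretian. Conversely, for a deterministic function every $g_K(S,T)$ is $0$ or $1$, so $\lambda$ is concentrated on one agent $d$. Proposition~\ref{one pair} gives $F_d(\bA)\subseteq F(\bA)$. If $d$ reports $\{\{a\},\bar c\}$ and all other agents report $\{\{b\},\bar c\}$, with $a,b,c$ distinct, then $\{a\}$ and $\{b\}$ are conflicting Pareto cuts. So no second agent has the same property.
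\end{proof}

\begin{rem}
Strict profiles are maximal, so replacing $F_d(\bC)$ by any refinement at a strict profile $\bC$ preserves both axioms. The theorem therefore describes exactly what $d$ can enforce at strict profiles. It is also not an instance of Arrow's theorem, because $F_d$ violates IIA. To see this, let $d$ report a strict ranking that begins $a\succ b$. Society prefers $a$ to $b$ if all other agents exchange just these two alternatives, but it is totally indifferent if they reverse the entire ranking.
\end{rem}

One might expect every function in Theorem~\ref{main} to be a lottery over the functions in Theorem~\ref{deterministic}. Part (i) would then hold for any number of cuts. The following example shows that both statements are false.

\begin{exmp}\label{not a mixture}
Let $\cA=\{a,b,c,d,e,f\}$, $m=6$, and $\lambda=(\frac14,\frac14,\frac14,\frac14,0,0)$. Let $S_1\subset S_2\subset S_3\subset S_4$ be the cuts of $A_1^*=(a|b|cd|e|f)$, and complete the profile $\bA^*$ by
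\begin{gather*}
A_2^*=\{S_1,S_3\},\qquad A_3^*=\{S_2,S_4\},\qquad A_4^*=\{S_2,S_3\},\\
A_5^*=(de|af|bc),\qquad A_6^*=(ae|cd|bf).
\end{gather*}
The unanimous pairs are $(a,c)$, separated by $S_1$ and $S_2$, and $(d,f)$, separated by $S_3$ and $S_4$. Put $R_j=A_1^*\setminus\{S_j\}$, and define
\[
X_\bA=
\begin{cases}
R_I & \text{if }\bA=\bA^*,\\
F_I(\bA)\cup\{S_1,S_4\} & \text{if }\bA>\bA^*,\\
F_I(\bA) & \text{otherwise.}
\end{cases}
\]
In the second case, the only cuts of $A_I$ that could conflict with $S_1$ or $S_4$ are $\{b\}$ and $\bar e$. Agents $5$ and $6$ prevent $b$ from unanimously beating anything and prevent anything from unanimously beating $e$. So neither is a Pareto cut, and the outcome is a chain. The function is clearly Paretian.

Face-monotonicity needs checking only for comparisons involving $\bA^*$. If $\bA>\bA^*$, then $R_I\subseteq X_\bA$. Suppose that $\bA<\bA^*$. Either agent $1$ has lost a cut, or another agent has, and then one of the two pairs is no longer unanimous. In both cases $F_1(\bA)\subseteq R_j$ for some $j$. The inclusions
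\[
R_2\supset A_2^*\subset R_4\supset A_4^*\subset R_1\supset A_3^*\subset R_3
\]
match agents $2,3,4$ with the three remaining sets, whatever $j$ is. This is the required coupling.

The weights of this function are $\lambda$, and agent $1$ holds four Pareto cuts at $\bA^*$, but society never holds all four there. In a lottery over deterministic face-monotonic functions, all of them would have to be Paretian, and those with distinguished agent $1$ would have total probability $\frac14$. By Theorem~\ref{deterministic}, our function is not such a lottery.
\end{exmp}

We do not know whether part (i) extends to three cuts.

\section{Three Alternatives and Fixed-Extrema Domains}\label{section extrema}

In this section, we show that Theorems~\ref{main} and~\ref{deterministic} fail for $n=3$. We then determine when the meet rule of \citet{fang} can be replaced by a Paretian rule.

\begin{prop}\label{three}
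For $n=3$ and every $m\geq2$, there is an anonymous, Paretian, face-monotonic function $F\colon\Sigma^m\to\hS$.
\end{prop}

\begin{proof}
Label the cuts $\{a\},\{a,b\},\{b\},\{b,c\},\{c\},\{a,c\}$ by $0,\dots,5\in\mathbb{Z}/6$. Two cuts are nested exactly when their labels differ by $0$ or $\pm1$. Define
\[
F(\bA)=\{s:\text{some agent holds }s,\text{ and every agent holds }s\text{ or }s-1\}.
\]
Let $s,t\in F(\bA)$. An agent who holds $s$ also holds $t$ or $t-1$, so $s-t\in\{-2,-1,0,1\}$. By symmetry, $s-t\in\{-1,0,1,2\}$. Hence $s-t\in\{-1,0,1\}$, and $F(\bA)$ is a chain.

Anonymity and face-monotonicity are clear from the formula. The cuts separating a given pair have two consecutive labels $s-1$ and $s$. If the pair is unanimous, every agent holds one of them. Then $s\in F(\bA)$ if somebody holds $s$, and $s-1\in F(\bA)$ otherwise.
\end{proof}

Let $P^{\min}$ be the domain of weak preferences in which a fixed alternative $z$ is strictly worse than all others. The case of a fixed best alternative is symmetric.

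\begin{thm}\label{extrema}
For every $m\geq2$, an anonymous, Paretian, face-monotonic function $(P^{\min})^m\to P^{\min}$ exists if and only if $|\cA|\leq4$.
\end{thm}

\begin{proof}
Deleting the cut $\bar z$ identifies $P^{\min}$ with the poset $\hS$ over $\cA\setminus\{z\}$, and this identification respects all three axioms. If $|\cA|\geq5$, restricting such a function to $\Sigma^m$ contradicts Theorem~\ref{deterministic}. If $|\cA|=4$, extend the function of Proposition~\ref{three} to $\hS^m$ by returning $\varnothing$ whenever some agent reports $\varnothing$. If $|\cA|\leq3$, at most two alternatives remain, and the meet $A_1\cap\cdots\cap A_m$ is Paretian.
\end{proof}

The order complex of $P^{\min}$ is a cone for every number of alternatives, so its homotopy type cannot detect this threshold.

\appendix
\section{Proof of Theorem \ref{main}}\label{appendix}

Throughout, $n\geq4$, $\varphi$ is Paretian and face-monotonic, and $\lambda$ is given by Proposition~\ref{weights}. We begin with part (i).

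\begin{prop}\label{two cuts}
If $S$ and $T$ are Pareto cuts of $\bA$, then $p_\bA(S,T)\geq\lambda_\bA(S,T)$.
\end{prop}

\begin{proof}
Let $K$ be the set of agents holding both cuts. We may assume that $K\neq\varnothing$ and $S\subseteq T$. Choose unanimous pairs $(a,b)$ and $(a',b')$ separated by $S$ and $T$, respectively. If some unanimous pair is separated by both cuts, Proposition~\ref{one pair} gives the result. Otherwise $b,a'\in T\setminus S$. Moreover $b\neq a'$, since equality would make $(a,b')$ unanimous. So $a,b,a',b'$ are distinct.

Define $\bB\leq\bA$ as follows. Members of $K$ keep $\{S,T\}$. Every other agent keeps one cut separating $(a,b)$ and one separating $(a',b')$, possibly the same cut. Both pairs are unanimous at $\bB$. Let $C_i$ be obtained from $B_i$ by breaking ties according to a fixed linear order that begins with $a',a$ and ends with $b',b$.

First, we determine $\varphi(\bC)$. Each $B_i$ has at most three indifference classes. Neither $a$ nor $a'$ is in the last class, and neither $b$ nor $b'$ is in the first. Hence every $C_i$ ranks both $a$ and $a'$ above both $b$ and $b'$. The first class of $B_i$ is one of its cuts, so it contains $a$ or $a'$. Thus the best alternative of $C_i$ is $a$ or $a'$, and similarly the worst is $b$ or $b'$. For every $j$, the best and worst alternatives of $C_j$ therefore form a unanimous pair at $\bC$, and all cuts of $C_j$ separate this pair. Proposition~\ref{one pair} gives
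\[
\Pr(X_\bC=C_j)\geq\Pr(C_I=C_j)\qquad\text{for every }j.
\]
It follows that $\varphi(\bC)=\rho_\lambda(\bC)$. By face-monotonicity, we can fix a coupling with $X_\bB\subseteq C_I$.

Next, let $\Gamma$ be the set of cuts that contain $S$ and omit $a'$. A preference meets $\Gamma$ exactly when it strictly prefers every element of $S$ to $a'$. Since $a'$ wins all ties, $C_i$ meets $\Gamma$ if and only if $B_i$ does. A cut in $B_i\cap\Gamma$ does not separate $(a',b')$, so it separates $(a,b)$. Applying Proposition~\ref{one pair} at $\bB$, we obtain
\[
\Pr(X_\bB\cap\Gamma\neq\varnothing)\ \geq\ \Pr(B_I\cap\Gamma\neq\varnothing)\ =\ \Pr(C_I\cap\Gamma\neq\varnothing).
\]
In the fixed coupling $X_\bB\subseteq C_I$, it follows that $X_\bB$ meets $\Gamma$ whenever $C_I$ does. For $i\in K$, the alternative $a'$ comes immediately after $S$ in $C_i$, so $C_i\cap\Gamma=\{S\}$. Thus $S\in X_\bB$ whenever $I\in K$.

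Finally, let $\Gamma'$ be the set of cuts that are contained in $T$ and contain $b$. Since $b$ loses all ties, $C_i$ meets $\Gamma'$ if and only if $B_i$ does. Every cut in $B_i\cap\Gamma'$ separates $(a',b')$, and $C_i\cap\Gamma'=\{T\}$ for $i\in K$. The same argument shows that, in the same coupling, $T\in X_\bB$ whenever $I\in K$. Hence
\[
p_\bA(S,T)\geq p_\bB(S,T)\geq\Pr(I\in K)=\lambda_\bA(S,T).\qedhere
\]
\end{proof}

At a single profile, the probabilities of pairs of cuts need not determine the lottery. However, they do determine how the lottery changes when one agent adds one cut, and this proves part (ii).

\begin{prop}\label{connected}
Let $Q$ be a strict partial order on $\cA$ whose comparability graph is connected. Let $D$ be the set of preferences that strictly prefer $a$ to $b$ for all $(a,b)\in Q$. Then $\varphi=\rho_\lambda$ on $D^m$.
\end{prop}

\begin{proof}
Let $S$ be a cut of some $A\in D$. By connectedness, some $(a,b)\in Q$ has exactly one member in $S$. That member is $a$, because $A$ strictly prefers $a$ to $b$. So at a profile in $D^m$, every cut held by an agent is a Pareto cut. Proposition~\ref{two cuts} now gives $p_\bA(S,T)\geq\lambda_\bA(S,T)$ for all $\bA\in D^m$ and all cuts $S,T$. The set $D$ is closed under refinement, so Lemma~\ref{reverse} gives
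\begin{equation}\label{eq exact}
p_\bA(S,T)=\lambda_\bA(S,T)\qquad\text{for all }\bA\in D^m\text{ and all cuts }S,T.
\end{equation}

Suppose that $\bA'\in D^m$ is obtained from $\bA\in D^m$ by deleting one cut $S$ from $A_i$, and couple $X_{\bA'}\subseteq X_\bA$. By \eqref{eq exact} for single cuts, the outcomes differ at most in $S$, and the event $E$ that they differ has probability $\lambda_i$. For $T\neq S$,
\[
\Pr(E\text{ and }T\in X_\bA)=p_\bA(S,T)-p_{\bA'}(S,T)=
\begin{cases}\lambda_i&\text{if }T\in A_i,\\ 0&\text{otherwise.}\end{cases}
\]
Thus on $E$ we have $X_\bA=A_i$ and $X_{\bA'}=A_i'$. In passing from $\bA'$ to $\bA$, the function $\varphi$ therefore moves probability $\lambda_i$ from $A_i'$ to $A_i$ and changes nothing else. So does $\rho_\lambda$. Hence the signed measure $\varphi-\rho_\lambda$ is the same at $\bA$ and $\bA'$.

Every member of $D$ can be refined, one cut at a time, to a linear extension of $Q$. Any two linear extensions are joined by exchanges of adjacent $Q$-incomparable alternatives. Each exchange deletes one cut and adds another, without leaving $D$. It follows that $\varphi-\rho_\lambda$ is constant on $D^m$. It vanishes when all agents report the same linear extension, so it vanishes on all of $D^m$.
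\end{proof}

Taking $Q$ to be the set of unanimous pairs of a profile proves part (ii). For uniqueness, choose distinct $a,b,c$, let agent $i$ report $\{\{a\},\bar c\}$, and let all other agents report $\{\{b\},\bar c\}$. The Pareto graph is connected, so by (ii) the weight $\lambda_i$ must equal the probability that society holds $\{a\}$. This completes the proof of Theorem~\ref{main}.

\end{document}
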